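# Maximum Entropy Density Estimation with $\ell_1$ Regularization Is Nearly Minimax for Every Feature Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that maximum entropy density estimation with $\ell_1$ regularization is close to the best possible estimator for each individual set of features. Take $n$ arbitrary real-valued features on a finite space $\mathcal X$, and a target Gibbs distribution whose weights lie in a given $\ell_1$ ball. With $m$ samples, maximum likelihood over the ball has squared Hellinger risk at most $O(\ln^2(mn|\mathcal X|))\cdot(M_m+1/m)$, where $M_m$ is the minimax risk for those features and that ball. After smoothing, the same holds for log loss with one more logarithm. The factor does not depend on the radius of the ball, the default estimate, or the ranges and correlations of the features, and nearly one logarithm is necessary. The proof shows that if a polytope of Gibbs distributions can be estimated well by any method, then all of its members can be sparsified. It follows that minimax risk, minimax excess loss under misspecification, worst-case regret and sparse approximability agree up to logarithmic factors. The guarantee extends to logistic regression on every fixed design.

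**Keywords:** maximum entropy, density estimation, regularization, minimax risk, sparsity, logistic regression

## 1. Introduction

Maximum entropy (maxent) density estimation goes back to Jaynes (1957) and is a standard tool in fields such as species distribution modeling (Phillips et al., 2006). In its dual form it fits a Gibbs distribution by maximum likelihood. When features are numerous, overfitting is usually controlled through the $\ell_1$ norm of the weights.

Dudík, Phillips, and Schapire (2007) gave a general theory of regularized maxent. For $n$ features with values in $[0,1]$, they showed that the $\ell_1$-regularized solution has log loss within $O(B\sqrt{(\ln n)/m})$ of any Gibbs distribution whose weights have norm at most $B$. Their paper ends by asking how regularization should be fitted to the feature space at hand, how statistical quality trades off against running time, and whether the guarantees carry over to logistic regression.

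Such a bound does not say whether maxent is a good choice for a particular problem. The features of a real landscape are strongly dependent, so the attainable error may be far smaller than the bound. The weights needed to describe a narrow niche are large, so the bound may be vacuous. It is conceivable that on some feature sets another regularizer, or an intractable search, does polynomially better.

In this work we prove that this does not happen for targets in an $\ell_1$ ball. Fix the sample space, the default estimate, the features and the radius. Let $M_m$ be the smallest worst-case squared Hellinger error that any estimator can achieve on this problem. Then for every target $\pi$ in the ball, the $\ell_1$-constrained maxent solution satisfies

$$
\mathrm E\,h^2(\pi,q_{\hat\lambda})\;\le\;C\ln^2(mn|\mathcal X|)\,\Big(M_m+\frac1m\Big),
$$

where $C$ is an absolute constant (Theorem 8). Thus a single convex program exploits every favorable property of the features that any method could exploit, without being told what the property is. We also treat the penalized form, unknown radius and logistic regression.

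The difficulty is that a Gibbs family has no single Euclidean geometry. Comparing Hellinger distance with a fixed quadratic form costs a factor exponential in $B$. Moreover, a point of tiny probability has no visible effect until the weights cross a threshold, and then it abruptly takes over the distribution. Such points act as walls that a local expansion does not detect.

We avoid local expansions. Starting from any weight vector, we try to move many of its coordinates to zero at little cost in log loss. If this cannot be done, we turn the obstruction into a prior under which estimation is hard. The prior is the image of a Gaussian under a proximal map, which puts mass on the walls and their intersections. Section 3 constructs the prior and Section 4 proves the sparsification theorem. Section 5 derives the performance guarantees, and Section 6 treats logistic regression.

### 1.1 Previous Work

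Fast rates for $\ell_1$-regularized likelihood methods have been obtained under sparsity together with compatibility, eigenvalue or moment conditions (van de Geer, 2008; Bach, 2010; Kakade et al., 2010). Bounds that avoid such conditions often use Maurey's sampling argument (Pisier, 1981; Barron et al., 2008), and they grow with the radius. Matching lower bounds are typically proved for well-conditioned designs (Raskutti et al., 2011). Radius-free results for logistic regression (Qian et al., 2024; Chardon et al., 2026) scale linearly with the number of features.

The closest earlier result is due to Zhang (2013). For linear regression with Gaussian noise over an $\ell_1$ ball, he constructs an estimator that is minimax up to a logarithmic factor on every design. It combines least squares with a design-dependent orthogonal projection. Milman and Szarek (2000) give a related bound on the Gaussian width of polytopes with few vertices, and Neykov (2026) gives efficient near-minimax estimators over symmetric norm balls. These arguments rely on Euclidean structure. We know of no earlier counterpart for Gibbs distributions with unrestricted likelihood ratios.

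Minimax rates in density estimation are classically described by metric entropy (Yang and Barron, 1999; Shrotriya and Neykov, 2022), using estimators that search over nets. Maximum likelihood can miss these rates polynomially (Birgé and Massart, 1993), and convexity of the parameter set does not prevent this (Chatterjee, 2014; Prasadan and Neykov, 2024).

We borrow two ideas from discrepancy theory. One is partial coloring (Spencer, 1985) by projection of a Gaussian vector (Rothvoss, 2017). The other is the use of repeated colorings to thin out a convex combination (Reis and Rothvoss, 2022). Our change of coordinates plays the role of the M-position in convex geometry (Milman, 1986; Pisier, 1989). The new step is to obtain the partial coloring from the mere existence of a good estimator.

## 2. Preliminaries

Let $\mathcal X$ be a finite set with at least two points, $q_0$ a positive *default estimate* on $\mathcal X$, and $\mathbf f:\mathcal X\to\mathbb R^n$ an arbitrary vector of *features*. We write $r[g]$ for the expectation of $g$ under a distribution $r$. The *Gibbs distribution* with weights $\lambda$ and its *log loss* relative to $r$ are

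$$
q_\lambda(x)=\frac{q_0(x)e^{\lambda\cdot\mathbf f(x)}}{Z_\lambda},\qquad \mathrm L_r(\lambda)=-r[\ln q_\lambda].
$$

We observe $m\ge2$ independent samples from a target $\pi$, with empirical distribution $\tilde\pi$. Entropy, relative entropy and mutual information are denoted by $\mathrm H$, $\mathrm D$ and $\mathcal I$. The squared Hellinger distance

$$
h^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2
$$

is at most $\mathrm D(p\,\|\,q)$ and at most $\|p-q\|_1$. The letter $C$ stands for absolute constants that may change from line to line.

Throughout, $\Lambda\subset\mathbb R^n$ is the convex hull of $N$ points $\lambda^{(1)},\dots,\lambda^{(N)}$, which we call vertices. The main example is the ball $\Lambda(B)=\{\lambda:\|\lambda\|_1\le B\}$, with $N=2n$. Weighted $\ell_1$ norms are covered by rescaling the features. We write $\Lambda_s$ for the set of convex combinations of at most $s$ vertices. For the ball, such vectors have at most $s$ nonzero weights.

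The *minimax risk* of $\Lambda$ is

$$
M_m=\inf_{\hat p}\ \sup_{\lambda\in\Lambda}\ \mathrm E\,h^2(q_\lambda,\hat p),
$$

where the samples come from $q_\lambda$ and $\hat p$ ranges over all maps from samples to distributions. These maps need not be efficient and need not return Gibbs distributions. We put

$$
\varepsilon_m=M_m+\frac1m,\qquad \Gamma=\ln(mN|\mathcal X|)\ge1 .
$$

We use two standard facts. The first converts Hellinger distance to log loss. For a distribution $q$, define its *smoothed version* by $\bar q(x)=(1-1/m)q(x)+1/(m|\mathcal X|)$. Then, for all $p$ and $q$,

$$
\mathrm D(p\,\|\,\bar q)\le 6\Gamma\,\big(h^2(p,q)+2/m\big). \tag{1}
$$

This follows from the inequality $\mathrm D(p\,\|\,\bar q)\le(2+\ln\max_x p(x)/\bar q(x))\,h^2(p,\bar q)$ of Birgé and Massart (1998), because $p/\bar q\le m|\mathcal X|$ and $h^2(q,\bar q)\le 2/m$.

The second concerns the *worst-case regret* of a set $\mathcal Q$ of positive distributions (Shtarkov, 1987),

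$$
R_m(\mathcal Q)=\ln\sum_{x_1,\dots,x_m}\ \sup_{q\in\mathcal Q}\ \prod_{i=1}^m q(x_i).
$$

It is non-decreasing in $m$ and at most $m\ln|\mathcal X|$. For a set of weight vectors, $R_m$ refers to the corresponding Gibbs distributions.

Suppose that a distribution $P$ on $\mathcal X^m$ is pointwise at least $e^{-R}\prod_i q(x_i)$ for every $q\in\mathcal Q$. Let $\hat p$ be the average of the $m$ conditionals $P(\cdot\mid x_1,\dots,x_{i-1})$. Convexity and the chain rule give, for every target $\pi$,

$$
\mathrm E\,\mathrm D(\pi\,\|\,\hat p)\le\frac1m\mathrm D(\pi^m\,\|\,P)\le\inf_{q\in\mathcal Q}\mathrm D(\pi\,\|\,q)+\frac Rm , \tag{2}
$$

as in Yang and Barron (1999). Normalizing the supremum achieves $R=R_m(\mathcal Q)$. For finite $\mathcal Q$, the uniform mixture achieves $R=\ln|\mathcal Q|$.

## 3. A Prior from Convex Analysis

This section builds a random point together with a subgradient at that point. The pair has the property that it cannot be pinned down without an amount of information proportional to the dimension.

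Let $K\subset\mathbb R^d$ be compact, convex and symmetric about the origin, with non-empty interior. Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and even, with $\Phi(0)=0$. Define $\Psi$ to equal $\Phi$ on $K$ and $\infty$ elsewhere, so that $\Psi\ge0$. We write $|\cdot|$ for the Euclidean norm.

**Lemma 1.** *There are continuous maps $v:\mathbb R^d\to K$ and $\xi:\mathbb R^d\to\mathbb R^d$, with $\xi(z)$ a subgradient of $\Psi$ at $v(z)$, that have the following properties.*

*(a) For all $z$, $\ v(z)\cdot\xi(z)\le|z|^2/4$.*

*(b) Let $z$ be standard Gaussian and let $T$ be any finite-valued random variable jointly distributed with $z$. Given $T$, let $z'$ be an independent draw from the conditional law of $z$. Then*

$$
\mathrm E\big[(v(z)-v(z'))\cdot(\xi(z)-\xi(z'))\big]\ \ge\ \frac d3-\mathcal I(z;T).
$$

**Proof.** For a symmetric positive definite matrix $S$, let $v$ minimize $\Psi(v)+|S^{-1}v-z|^2/2$. The minimizer is unique and $K$ is compact, so $v$ is continuous in $(S,z)$. Set

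$$
u=S^{-1}v,\qquad w=z-u,\qquad \xi=S^{-1}w,\qquad \rho=u-w .
$$

Optimality of $v$ says that $\xi$ is a subgradient of $\Psi$ at $v$. All these maps are odd in $z$, and

$$
v\cdot\xi=u\cdot w=\frac{|z|^2-|\rho|^2}{4}. \tag{3}
$$

This proves (a) for every $S$.

Monotonicity of subgradients shows that increments of $u$ and $w$ have a non-negative inner product. Hence $\rho$ is 1-Lipschitz in $z$, and $|\rho|\le|z|$. The map $u$ is the proximal map of $\Psi\circ S$, so it is a gradient (Moreau, 1965). By Gaussian integration by parts, the matrix

$$
G(S)=\mathrm E[\rho\,z^\top]
$$

is the expected Jacobian of $\rho=2u-z$, and is therefore symmetric. It is continuous in $S$ by dominated convergence.

*Choice of $S$.* We show that $G(S)=0$ for some $S$. Pick $\eta>0$ such that $\Psi\le1$ on the ball of radius $\eta$. The subgradient inequality and (a) give $\eta|\xi|\le1+|z|^2/4$. Thus both $|v|$ and $|\xi|$ have bounds that do not depend on $S$.

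Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[1/\sigma,\sigma]$. Apply Brouwer's theorem to the map sending $S$ to the Frobenius projection of $S+G(S)$ onto $\mathcal S$. A fixed point $S$ maximizes $\operatorname{tr}(G(S)S')$ over $S'\in\mathcal S$.

Let $e$ be a unit eigenvector of $G(S)$ with eigenvalue $\gamma$. If $\gamma>0$, maximality forces $e^\top Se=\sigma$, and hence $Se=\sigma e$. Then

$$
\gamma=\mathrm E[((2u-z)\cdot e)(z\cdot e)]=\frac2\sigma\,\mathrm E[(v\cdot e)(z\cdot e)]-1 .
$$

If $\gamma<0$, maximality forces $Se=e/\sigma$, and

$$
\gamma=\mathrm E[((z-2w)\cdot e)(z\cdot e)]=1-\frac2\sigma\,\mathrm E[(\xi\cdot e)(z\cdot e)] .
$$

For large $\sigma$, each identity contradicts the assumed sign of $\gamma$. So $G(S)=0$, and we fix this $S$.

*Proof of (b).* Each coordinate $\rho_j$ is odd and orthogonal to the linear functions. Its Hermite expansion therefore contains only degrees three and higher, which gives $\mathrm E|\nabla\rho_j|^2\ge3\,\mathrm E\rho_j^2$. Since $\rho$ is 1-Lipschitz, $\sum_j|\nabla\rho_j|^2\le d$ almost everywhere. Hence $\mathrm E|\rho|^2\le d/3$, and Equation (3) yields

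$$
\mathrm E[v\cdot\xi]\ge d/6 .
$$

For the cross term, conditional independence and $u+w=z$ give

$$
\mathrm E[v(z)\cdot\xi(z')]=\mathrm E\big[\mathrm E[u\mid T]\cdot\mathrm E[w\mid T]\big]\le\frac14\,\mathrm E\big|\mathrm E[z\mid T]\big|^2\le\frac12\,\mathcal I(z;T).
$$

The last step holds because a law with mean $b$ has relative entropy at least $|b|^2/2$ from the standard Gaussian. The left-hand side of (b) equals $2\mathrm E[v\cdot\xi]-2\mathrm E[v(z)\cdot\xi(z')]$, so the claim follows. ∎

## 4. Sparsifying Gibbs Distributions

We now apply Lemma 1 to exponential tilts of a fixed distribution. In this section we abbreviate $\varepsilon_m$ to $\varepsilon$.

### 4.1 A Potential Matched to Hellinger Distance

The obvious choice of $\Phi$ is the log partition function. With that choice, the inner product in Lemma 1(b) becomes a symmetrized relative entropy, which Hellinger distance does not control. We use instead

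$$
\varphi(t)=\cosh t-1,\qquad \psi(t)=\int_0^t\frac{\varphi(y)}{y}\,dy .
$$

The power series of $\psi$ shows that it is smooth, even and convex. By definition, $t\psi'(t)=\varphi(t)$.

**Lemma 2.** *For all real $t$ and $t'$,*

$$
(t-t')\big(\psi'(t)-\psi'(t')\big)\le3\big(e^{t/2}-e^{t'/2}\big)^2+3\big(e^{-t/2}-e^{-t'/2}\big)^2 .
$$

**Proof.** Let $y=\sqrt2\sinh(t/2)$ and $y'=\sqrt2\sinh(t'/2)$, so that $\varphi(t)=y^2$. The left-hand side equals

$$
y^2+y'^2-t'\psi'(t)-t\psi'(t').
$$

If $tt'\ge0$, the two subtracted terms are non-negative and have product $y^2y'^2$. Their sum is then at least $2yy'$, and the expression is at most $(y-y')^2$.

If $tt'<0$, each subtracted term has absolute value at most $\max\{y^2,y'^2\}$, because $\psi'$ is odd and increasing. The expression is then at most $3(y^2+y'^2)\le3(y-y')^2$.

Finally, $(y-y')^2\le(e^{t/2}-e^{t'/2})^2+(e^{-t/2}-e^{-t'/2})^2$. ∎

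### 4.2 From an Estimator to a Partial Coloring

Fix $C_0=2\cdot10^5$ and $c_0=10^{-6}$, which we have not tried to optimize, and let

$$
s=\lceil C_0\,\Gamma m\varepsilon\rceil .
$$

The next lemma is the central step of the paper.

**Lemma 3.** *Assume $\varepsilon\le c_0$. Let $q$ be a distribution, and let $v\mapsto g_v$ be a linear map from $\mathbb R^s$ to functions on $\mathcal X$ with $q[g_v]=0$. Let $p_v$ be the distribution proportional to $qe^{g_v}$. Let $K$ be the intersection of $[-1,1]^s$ with a subspace of codimension at most two, and suppose that $p_v\in\{q_\lambda:\lambda\in\Lambda\}$ for all $v\in K$.*

*Then some $v\in K$ has at least $s/48$ coordinates equal to $\pm1$ and satisfies*

$$
\mathrm D(q\,\|\,p_v)\le C\varepsilon,\qquad \mathrm D(q\,\|\,p_{-v})\le C\varepsilon .
$$

**Proof.** Put $a(v)=q[\varphi(g_v)]$ and $Z_v=q[e^{g_v}]$. Jensen's inequality gives $Z_v\ge1$, and we have $Z_v+Z_{-v}=2+2a(v)$. Therefore

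$$
1\le Z_v\le1+2a(v),\qquad h^2(q,p_v)\le\mathrm D(q\,\|\,p_v)=\ln Z_v\le2a(v). \tag{4}
$$

Apply Lemma 1 inside the given subspace, whose dimension $d$ lies between $s-2$ and $s$, with

$$
\Phi(v)=\kappa\,q[\psi(g_v)],\qquad \kappa=200\,\Gamma m .
$$

Write $v=v(z)$, $\xi=\xi(z)$ and $a=a(v)$. The segment from $v$ to the origin lies in $K$, so the subgradient inequality gives $v\cdot\xi\ge v\cdot\nabla\Phi(v)=\kappa a$. By Lemma 1(a), $\kappa a\le|z|^2/4$. Hence

$$
\mathrm E\,a\le\frac{s}{4\kappa},\qquad \mathrm E\,a^2\le\frac{3s^2}{16\kappa^2}. \tag{5}
$$

Define $\tau\in\{-1,0,1\}^s$ by $\tau_k=v_k$ if $|v_k|=1$ and $\tau_k=0$ otherwise. Given $z$, draw $m$ samples from $p_v$ and, independently, $m$ samples from $p_{-v}$. Let $T$ consist of $\tau$ and these two samples. Let $z'$ be as in Lemma 1(b), and mark the quantities derived from it with primes. We will show that Lemma 1(b) forces $\tau$ to have large entropy.

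*The inner product is small.* Since $\varepsilon>M_m$, some estimator has risk at most $\varepsilon$ on all of $\Lambda$. Apply it to each of the two samples. The pairs $(z,T)$ and $(z',T)$ have the same law, so the triangle inequality gives

$$
\mathrm E\,h^2(p_v,p_{v'})\le4\varepsilon,\qquad \mathrm E\,h^2(p_{-v},p_{-v'})\le4\varepsilon. \tag{6}
$$

Since $\tau$ is part of $T$, we have $\tau'=\tau$ almost surely. The segment between $v$ and $v'$ can therefore be prolonged slightly at both ends within $K$. Along this segment the subgradients $\xi$ and $\xi'$ agree with the gradients of $\Phi$. Thus

$$
\begin{aligned}
(v-v')\cdot(\xi-\xi')&=\kappa\,q\big[(g_v-g_{v'})(\psi'(g_v)-\psi'(g_{v'}))\big]\\
&\le3\kappa\sum_{\pm}q\big[(e^{\pm g_v/2}-e^{\pm g_{v'}/2})^2\big]
\end{aligned}
\tag{7}
$$

by Lemma 2. The term with the plus sign satisfies

$$
\begin{aligned}
q\big[(e^{g_v/2}-e^{g_{v'}/2})^2\big]&=\big(\sqrt{Z_v}-\sqrt{Z_{v'}}\big)^2+\sqrt{Z_vZ_{v'}}\;h^2(p_v,p_{v'})\\
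&\le h^2(p_v,p_{v'})+9(a^2+a'^2).
\end{aligned}
\tag{8}
$$

Equation (8) uses three consequences of Equation (4):

$$
\big(\sqrt{Z_v}-\sqrt{Z_{v'}}\big)^2\le a^2+a'^2,\qquad \sqrt{Z_vZ_{v'}}\le1+a+a',\qquad h^2(p_v,p_{v'})\le4(a+a').
$$

The term with the minus sign is bounded in the same way. Combining Equations (5)–(8), we obtain

$$
\mathrm E\big[(v-v')\cdot(\xi-\xi')\big]\le24\kappa\varepsilon+\frac{21s^2}{\kappa}. \tag{9}
$$

*The samples carry little information.* Conditional mutual information is at most the average relative entropy to any fixed reference distribution. We take products of $\bar q$ as the reference. By Equations (1), (4) and (5),

$$
\begin{aligned}
\mathcal I(z;T)&\le\mathrm H(\tau)+m\,\mathrm E\big[\mathrm D(p_v\,\|\,\bar q)+\mathrm D(p_{-v}\,\|\,\bar q)\big]\\
&\le\mathrm H(\tau)+24\Gamma\,(m\,\mathrm E\,a+1)\\
&\le\mathrm H(\tau)+0.03\,s+24\Gamma .
\end{aligned}
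\tag{10}
$$

*Many coordinates are tight.* Substituting Equations (9) and (10) into Lemma 1(b) gives

$$
\mathrm H(\tau)\ \ge\ \frac s3-0.03\,s-\Big(\frac23+24\Gamma+24\kappa\varepsilon\Big)-\frac{21s^2}{\kappa}\ \ge\ \frac s4 . \tag{11}
$$

Indeed, $m\varepsilon\ge1$ implies that the parenthesis is at most $4825\,\Gamma m\varepsilon\le0.025\,s$. The last subtracted term is at most $0.025\,s$ because $\varepsilon\le c_0$.

Let $|\tau|_0$ be the number of nonzero coordinates of $\tau$. Bound the entropy of each coordinate by its cross entropy with the distribution $(0.05,\,0.9,\,0.05)$ on $\{-1,0,1\}$. This gives $\mathrm H(\tau)\le s/8+3\,\mathrm E|\tau|_0$, so $\mathrm E|\tau|_0\ge s/24$. By Equation (5),

$$
\mathrm E\big[\,|\tau|_0-\kappa a/12\,\big]\ge s/48 .
$$

Choose $z$ at which the bracket is at least $s/48$. There, $|\tau|_0\ge s/48$ and $a\le12s/\kappa\le C\varepsilon$. Equation (4) completes the proof. ∎

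### 4.3 The Sparsification Theorem

**Theorem 4.** *Assume $\varepsilon_m\le c_0$ and let $s=\lceil C_0\Gamma m\varepsilon_m\rceil$. For every $\lambda\in\Lambda$ and every distribution $r$, there is $\lambda'\in\Lambda_s$ with*

$$
\mathrm L_r(\lambda')\le\mathrm L_r(\lambda)+C\varepsilon_m\ln N .
$$

**Proof.** Write $\lambda=\sum_j\alpha_j\lambda^{(j)}$ as a convex combination, and suppose that $t>s$ of the coefficients are positive. Split their indices into groups $J_1,\dots,J_s$, each of size at least $t/(2s)$. For $v\in\mathbb R^s$, define

$$
\lambda(v)=\sum_{k=1}^s(1+v_k)\sum_{j\in J_k}\alpha_j\lambda^{(j)},\qquad g_v=(\lambda(v)-\lambda)\cdot(\mathbf f-q_\lambda[\mathbf f]).
$$

With $q=q_\lambda$, we have $p_v=q_{\lambda(v)}$. Let $K$ consist of those $v\in[-1,1]^s$ that satisfy

$$
\sum_kv_k\sum_{j\in J_k}\alpha_j=0,\qquad r[g_v]=0 .
$$

The first equation ensures that $\lambda(v)\in\Lambda$. The second gives

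$$
\mathrm L_r(\lambda(v))-\mathrm L_r(\lambda)=\mathrm D(q\,\|\,p_v)-r[g_v]=\mathrm D(q\,\|\,p_v).
$$

Take $v$ from Lemma 3. After replacing $v$ by $-v$ if necessary, at least $s/96$ of its coordinates equal $-1$. Passing from $\lambda$ to $\lambda(v)$ then removes at least $t/192$ vertices and increases the loss by at most $C\varepsilon_m$. After at most $192\ln N$ such steps, no more than $s$ vertices remain. ∎

The distribution $r$ is arbitrary. In particular, it may be the empirical distribution of any sequence of points, which is how we use the theorem next.

## 5. Performance Guarantees

### 5.1 Risk, Regret and Sparsity

Sparse Gibbs distributions have small regret however large their weights are. The proof is a counting argument, given in Appendix A.

**Lemma 5.** *For every integer $k\ge1$, $\ R_m(\Lambda_k)\le C\,k\,\Gamma$.*

Define the minimax excess log loss over arbitrary targets by

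$$
A_m=\inf_{\hat p}\ \sup_\pi\ \Big(\mathrm E\,\mathrm D(\pi\,\|\,\hat p)-\min_{\lambda\in\Lambda}\mathrm D(\pi\,\|\,q_\lambda)\Big).
$$

**Theorem 6.** *For every sample space, default estimate, feature vector and polytope $\Lambda$,*

$$
M_m\ \le\ A_m\ \le\ \frac{R_m(\Lambda)}{m}\ \le\ C\,\Gamma^2\Big(M_m+\frac1m\Big).
$$

**Proof.** The first inequality holds because $h^2\le\mathrm D$, and the second is Equation (2).

If $\varepsilon_m>c_0$, the third follows from $R_m(\Lambda)\le m\ln|\mathcal X|$. Otherwise, apply Theorem 4 to each sequence $x_1,\dots,x_m$, taking $r$ to be its empirical distribution and $\lambda$ its maximum likelihood weights in $\Lambda$. This gives

$$
R_m(\Lambda)\le R_m(\Lambda_s)+Cm\varepsilon_m\ln N .
$$

By Lemma 5 and the choice of $s$, the right-hand side is at most $C\Gamma^2m\varepsilon_m$. ∎

Up to logarithms, then, predicting an adversarial sequence is no harder than estimating a correctly specified model.

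The common value also has a description in terms of approximation alone. Let $s_m$ be the least $k\ge1$ such that every $\lambda\in\Lambda$ admits $\lambda'\in\Lambda_k$ with $\mathrm D(q_\lambda\,\|\,q_{\lambda'})\le k/m$.

**Corollary 7.** *If $\varepsilon_m\le c_0$, then*

$$
\frac{1}{C\Gamma}\cdot\frac{s_m}{m}\ \le\ M_m+\frac1m\ \le\ C\Gamma\cdot\frac{s_m}{m}.
$$

**Proof.** The left inequality is Theorem 4 with $r=q_\lambda$. For the right one, apply Equation (2) to $\Lambda_{s_m}$ and use Lemma 5. ∎

### 5.2 Maxent with an $\ell_1$ Constraint

We now come to the main result. It applies to any polytope, and in particular to $\Lambda=\Lambda(B)$, for which $\Gamma=\ln(2mn|\mathcal X|)$.

**Theorem 8.** *Let $\hat\lambda\in\Lambda$ minimize $\mathrm L_{\tilde\pi}$ over $\Lambda$ to within $1/m$. Let $\pi$ be any target and put $\Delta=\min_{\lambda\in\Lambda}\mathrm D(\pi\,\|\,q_\lambda)$. Then*

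$$
\mathrm E\,h^2(\pi,q_{\hat\lambda})\le6\Delta+C\,\Gamma^2\Big(M_m+\frac1m\Big),
$$

$$
\mathrm E\,\mathrm D(\pi\,\|\,\bar q_{\hat\lambda})\le C\,\Gamma\Delta+C\,\Gamma^3\Big(M_m+\frac1m\Big).
$$

**Proof.** Let $\lambda^\star$ attain $\Delta$, and put $W=\mathrm L_{\tilde\pi}(\lambda^\star)-\min_\Lambda\mathrm L_{\tilde\pi}$. For $\lambda\in\Lambda$, the midpoint $\mu=(\lambda+\lambda^\star)/2$ lies in $\Lambda$, and

$$
q_\mu=\frac{\sqrt{q_\lambda\,q_{\lambda^\star}}}{1-h^2(q_\lambda,q_{\lambda^\star})/2}.
$$

Take logarithms and average over the samples. Using $\ln(1-t)\le-t$ and $\mathrm L_{\tilde\pi}(\mu)\ge\mathrm L_{\tilde\pi}(\lambda^\star)-W$, we find

$$
h^2(q_{\lambda^\star},q_\lambda)\le2W+\mathrm L_{\tilde\pi}(\lambda)-\mathrm L_{\tilde\pi}(\lambda^\star)\qquad\text{for all }\lambda\in\Lambda. \tag{12}
$$

Next, write

$$
mW=\ln\frac{\max_{\lambda\in\Lambda}\prod_iq_\lambda(x_i)}{\prod_i\pi(x_i)}+\sum_i\ln\frac{\pi(x_i)}{q_{\lambda^\star}(x_i)} .
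$$

Jensen's inequality applied to the first term gives

$$
\mathrm E\,W\le R_m(\Lambda)/m+\Delta. \tag{13}
$$

We also have $h^2(\pi,q_{\hat\lambda})\le2\Delta+2h^2(q_{\lambda^\star},q_{\hat\lambda})$. Equations (12) and (13) now yield

$$
\mathrm E\,h^2(\pi,q_{\hat\lambda})\le6\Delta+\frac{4R_m(\Lambda)+2}{m}.
$$

The first claim follows from Theorem 6, and the second then follows from Equation (1). ∎

Every estimator has worst-case risk at least $M_m$ on $\Lambda$, both in squared Hellinger distance and in relative entropy. When $\Delta=0$, the two bounds are therefore optimal apart from the powers of $\Gamma$ and the additive $1/m$.

### 5.3 Maxent with $\ell_1$ Regularization

In practice the $\ell_1$ norm usually appears as a penalty, which corresponds to box constraints on the feature expectations. Dudík et al. (2007) choose the penalty of order $\sqrt{(\ln n)/m}$, so that the box contains the true expectations. The next result shows that it suffices to choose it according to the minimax risk.

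**Corollary 9.** *Let $B>0$ and $0<\delta<1$, and let $\pi=q_{\lambda^\star}$ with $\|\lambda^\star\|_1\le B$. Let $\varepsilon_m$ refer to the ball $\Lambda(2B)$, and let $C$ be the constant of Theorem 6. Suppose $\hat\lambda$ minimizes $\mathrm L_{\tilde\pi}(\lambda)+\beta\|\lambda\|_1$, where*

$$
\beta B\ge C\,\Gamma^2\varepsilon_m+\frac{\ln(1/\delta)}{m}.
$$

*Then $h^2(\pi,q_{\hat\lambda})\le3\beta B$ with probability at least $1-\delta$.*

**Proof.** Define $W$ as above, for $\Lambda=\Lambda(2B)$. Since $\mathrm E\,e^{mW}=e^{R_m(\Lambda)}$, Markov's inequality and Theorem 6 give $W<\beta B$ with probability at least $1-\delta$.

On this event, the penalized objective is strictly larger at every point of norm $2B$ than at $\lambda^\star$. By convexity, $\hat\lambda\in\Lambda(2B)$. Optimality also gives $\mathrm L_{\tilde\pi}(\hat\lambda)\le\mathrm L_{\tilde\pi}(\lambda^\star)+\beta B$. Now apply Equation (12). ∎

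### 5.4 Maxent with an Unknown Radius

Neither $B$ nor $M_m$ has to be known. Split $2m$ samples into halves, let $\tilde\pi$ be the empirical distribution of the first half, and put $J=\lceil m\ln(m|\mathcal X|)\rceil$.

For $j=1,\dots,J$, let $\lambda_j$ be a vector of least $\ell_1$ norm with $\mathrm L_{\tilde\pi}(\lambda_j)\le j/m$. If there is no such vector, set $\lambda_j=0$. These vectors lie on the $\ell_1$ regularization path. Let $\hat p$ be the estimator of Equation (2), run on the second half with the uniform mixture over the $J$ distributions $\bar q_{\lambda_j}$.

**Corollary 10.** *For every $\lambda^\star\in\mathbb R^n$ and $\pi=q_{\lambda^\star}$,*

$$
\mathrm E\,\mathrm D(\pi\,\|\,\hat p)\le C\,\Gamma^3\,\varepsilon_{2m},
$$

*where $\varepsilon_{2m}$ refers to the ball of radius $\|\lambda^\star\|_1$.*

**Proof.** Let $\Lambda$ be this ball. The probability that $m\mathrm L_{\tilde\pi}(\lambda^\star)>J$ is at most $|\mathcal X|^me^{-J}\le1/m$. Outside this event, the index $j=\lceil m\mathrm L_{\tilde\pi}(\lambda^\star)\rceil$ satisfies $\lambda_j\in\Lambda$ and $\mathrm L_{\tilde\pi}(\lambda_j)\le\mathrm L_{\tilde\pi}(\lambda^\star)+1/m$. By Equations (12) and (13),

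$$
\mathrm E\min_jh^2(\pi,q_{\lambda_j})\le\frac{2R_m(\Lambda)+3}{m}.
$$

Equations (1) and (2) then bound the risk of $\hat p$ by $C\Gamma(R_m(\Lambda)+1)/m$. Finally, use $R_m\le R_{2m}$ and Theorem 6 at sample size $2m$. ∎

### 5.5 Necessity of a Logarithmic Factor

The factor $\Gamma^2$ in Theorem 8 cannot be reduced to $o(\Gamma/\ln\Gamma)$. The dependence on $|\mathcal X|$ is needed even with four features.

**Theorem 11.** *For every $m\ge4$ there are a sample space with $\ln|\mathcal X|=O(m)$, a default estimate, four features and a ball $\Lambda(B)$ with the following properties. The minimax risk is $M_m=O((\ln m)/m)$. For the target $\pi=q_0$, every $\hat\lambda$ as in Theorem 8 has $\mathrm E\,h^2(\pi,q_{\hat\lambda})\ge1/640$.*

The construction is given in Appendix B.

## 6. Logistic Regression

We now treat the conditional version of maxent. Fix arbitrary vectors $\mathbf f_1,\dots,\mathbf f_m\in\mathbb R^n$. One binary label is observed for each, independently, and the model gives label $i$ the log odds $\lambda\cdot\mathbf f_i$.

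In this section $q_\lambda$, $\pi$ and all estimates are $m$-tuples of distributions on two labels. The quantities $h^2$, $\mathrm D$ and the empirical log loss are averages over the $m$ examples, and smoothing is applied to each example. We define $M_m$ and $\varepsilon_m$ accordingly, define $R_m$ by summing over label vectors, and put $\Gamma=\ln(2mN)$.

**Theorem 12.** *For every design and every polytope $\Lambda$, we have $R_m(\Lambda)\le C\Gamma^2m\varepsilon_m$, and both bounds of Theorem 8 hold for logistic regression over $\Lambda$.*

**Proof.** We first adapt Lemma 3, now with $C_0=2\cdot10^6$ and no restriction on $\varepsilon$. At the base point $q$, let $b_i\le1/2$ be the probability of the less likely label of example $i$. Let $g_v(i)$, a linear function of $v$, be the change in the log odds of that label. Add to the definition of $K$ the constraints

$$
|g_v(i)|\le\ln(1/b_i),\qquad i=1,\dots,m, \tag{14}
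$$

and use

$$
\Phi(v)=\frac\kappa m\sum_ib_i\psi(g_v(i)),\qquad a(v)=\frac1m\sum_ib_i\varphi(g_v(i)).
$$

Lemma 1 still applies, and Equation (5) is unchanged. Three other steps need attention.

*Divergence from the base point.* For one example, the relative entropy from $q$ to $p_v$ is

$$
\ln(1-b+be^g)-bg\le b(e^g-1-g)\le2b\varphi(g).
$$

So $h^2(q,p_v)\le\mathrm D(q\,\|\,p_v)\le2a(v)$, as in Equation (4).

*Comparison with Hellinger distance.* Under Equation (14), the odds $o=be^{g}/(1-b)$ are at most 2. Write $\sqrt o=\tan\theta$, so that $\cos^2\theta\ge1/3$. For two values $g$ and $g'$,

$$
\sqrt b\,\big|e^{g/2}-e^{g'/2}\big|\le|\tan\theta-\tan\theta'|\le3|\sin(\theta-\theta')|\le6\Big|\sin\frac{\theta-\theta'}2\Big| .
$$

The last expression is three times the Hellinger distance between the two label distributions. This replaces Equation (8), and the right-hand side of Equation (9) becomes $216\,\kappa\varepsilon$.

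*The additional constraints.* To keep Equation (7) valid, we also record in $T$ which constraints in Equation (14) are tight, and with which sign. A tight constraint has $b_i\varphi(g_v(i))=(1-b_i)^2/2\ge1/8$, so at most $8ma$ of them are tight. Cross entropy with the distribution $(1/(2m),\,1-1/m,\,1/(2m))$ bounds the entropy of this record by

$$
8m\,\mathrm E[a]\ln(2m)+2\le0.01\,s+2 .
$$

This amount is added to Equation (10).

With these changes, Equation (11) reads

$$
\mathrm H(\tau)\ge\frac s3-0.04\,s-\big(3+24\Gamma+216\,\kappa\varepsilon\big)\ge\frac s4 .
$$

The rest of the proof of Lemma 3 is unchanged. The change in empirical log loss is again $\mathrm D(q\,\|\,p_v)$ plus a linear function of $v$. Hence the proof of Theorem 4 applies to every label vector.

Appendix A proves Lemma 5 in this setting, so the regret bound follows as in Theorem 6. The midpoint identity behind Equation (12) holds for each example separately, and Equation (13) holds for independent labels. The proof of Theorem 8 therefore carries over. ∎

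## 7. Conclusion and Future Research Directions

We have shown that when prior knowledge takes the form of an $\ell_1$ bound, or of any polytope with few vertices, plain convex maxent is nearly minimax on every feature set. In this setting, neither a specially designed regularizer nor unlimited running time can improve the worst-case risk by more than logarithmic factors, apart from an additive $1/m$. The underlying reason is that estimation and sparse approximation are nearly equivalent for Gibbs families, at every scale of the weights.

Several questions remain. The best factor for Hellinger risk in Theorem 8 lies between $\Gamma/\ln\Gamma$ and $\Gamma^2$. Under misspecification, Theorem 6 gives an estimator with leading constant one on the approximation error, but we do not know an efficient one. Our conditional result covers two labels and a fixed design, and it would be useful to allow many labels and random designs. Finally, Theorem 4 shows that about $m\varepsilon_m$ features suffice, up to a logarithm. We do not know whether a selective-update algorithm can find them in a comparable number of iterations.

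## Appendix A. Proof of Lemma 5

The set $\Lambda_k$ is a union of at most $N^k$ convex hulls of $k$ vertices. Fix one of them, with coefficient vector $\alpha$. For each $x$, the value $\ln q_\lambda(x)$ is an affine function of $(\alpha,\ln Z_\lambda)\in\mathbb R^{k+1}$.

Let $J=\lceil m\ln(m|\mathcal X|)\rceil$. Classify $\lambda$ by which of the inequalities

$$
\ln q_\lambda(x)\le-j/m,\qquad x\in\mathcal X,\quad1\le j\le J,
$$

it satisfies. A collection of $t$ halfspaces in $\mathbb R^{k+1}$ produces at most $(t+1)^{k+1}$ membership patterns. So there are at most $(|\mathcal X|J+1)^{k+1}$ classes.

If $\lambda$ and $\lambda'$ are in the same class, then for each $x$ either $q_\lambda(x)\le e^{1/m}q_{\lambda'}(x)$ or $q_\lambda(x)\le1/(m|\mathcal X|)$. The pointwise supremum of a class thus has total mass at most $e^{1/m}+1/m\le e^{2/m}$. Each class therefore contributes at most $e^2$ to the sum defining $R_m$, and

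$$
R_m(\Lambda_k)\le k\ln N+(k+1)\ln(|\mathcal X|J+1)+2\le Ck\Gamma .
$$

For logistic regression, classify $\alpha$ by comparing each of the $m$ log odds with the thresholds $j/m$, for $|j|\le\lceil m\ln m\rceil$. Within a class, each log odds either stays in an interval of length $1/m$ or stays beyond $\ln m$ in absolute value with a fixed sign. In both cases, the suprema of the two label probabilities sum to at most $e^{1/m}$. Each class contributes at most $e$, and the same count gives $R_m(\Lambda_k)\le Ck\Gamma$. ∎

## Appendix B. Proof of Theorem 11

Let $k=\lceil e^{10m}\rceil$ and $\gamma=\log_2(mk)$. Take $\mathcal X=\{0,1,a_1,\dots,a_k,w_1,\dots,w_k\}$, with

$$
q_0(0)=q_0(1)=\frac12-\frac1m\ge\frac14,\qquad q_0(a_j)=q_0(w_j)=\frac1{mk}.
$$

A weight vector consists of a number $\theta$ and the three coefficients of a quadratic polynomial $P$. The features are defined by

$$
\lambda\cdot\mathbf f(0)=0,\qquad\lambda\cdot\mathbf f(1)=\theta,\qquad\lambda\cdot\mathbf f(a_j)=P(j),\qquad\lambda\cdot\mathbf f(w_j)=\gamma\,(P(j)-5m\theta).
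$$

For each $i$, let $\mu_i$ be the weight vector with $\theta=2$ and $P(j)=10m(1-(j-i)^2)$. Choose $B$ so that $\Lambda(B)$ contains every $\mu_i$.

*The minimax risk.* The densities relative to $q_0$ are exponentials of functions in a five-dimensional linear space. They therefore form a VC-subgraph class of bounded index. For independent samples from a density in a VC-subgraph class of index $V$, the $\rho$-estimator has expected squared Hellinger error $O(V(\ln m)/m)$ (Baraud et al., 2017). Hence $M_m=O((\ln m)/m)$.

*The risk of maxent.* With probability $(1-2/m)^{m-1}\ge1/16$, exactly one sample is some $a_i$ and all others lie in $\{0,1\}$. Assume that this happens.

For any $\lambda$, the normalizer is at least the weighted geometric mean of its terms at $0$ and $w_i$:

$$
Z_\lambda\ge q_0(0)^{1-1/\gamma}\,q_0(w_i)^{1/\gamma}\,e^{P(i)-5m\theta}\ge\frac18\,e^{P(i)-5m\theta}.
$$

If $\theta\le1$, the likelihood of the sample is therefore at most $q_\lambda(a_i)\le8e^{5m}q_0(a_i)$.

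Under $\mu_i$, every exponent except the one at $a_i$ is at most 2. So the normalizer is at most $e^2+e^{10m}/(mk)<9$, and the likelihood is at least $36^{-m}e^{10m}q_0(a_i)$. This exceeds the previous bound by a factor of at least $4^m/8>e$.

Consequently $\hat\lambda$ has $\theta>1$, which means $q_{\hat\lambda}(1)\ge e\,q_{\hat\lambda}(0)$. The points $0$ and $1$ alone then give

$$
h^2(q_0,q_{\hat\lambda})\ge q_0(0)\,\frac{(\sqrt e-1)^2}{1+e}\ge\frac1{40}.
$$

Multiplying by the probability $1/16$ proves the claim. ∎
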